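\documentclass[11pt,a4paper]{article}
\usepackage[left=2.0cm,top=2.45cm,bottom=2.45cm,right=2.0cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dint}{\textup{d}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\mathbf{1}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\VV{\mathbb{V}}

\begin{document}

\title{\bfseries The critical moment of random polytopes\\ via a Sobolev-type inequality for caps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volume and the face numbers of the convex hull of a large uniform sample, Poisson or binomial, from an arbitrary convex body in $\RR^d$ are studied. For $d\geq 3$ and $p\leq 2d/(d-2)$ their centred $L^p$-norms are shown to be at most a dimensional constant times their standard deviations. For the volume and the number of vertices this fails in a circular cone for every larger $p$, and the best tail bound valid in all convex bodies is polynomial with exponent $2d/(d-2)$. For these two functionals the order of every absolute central moment with $p\geq 2$ is determined in every convex body. The main tool is an $L^2$--$L^p$ inequality for the caps of a convex body.
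\end{abstract}

\section{Introduction}

The concentration of a random polytope on the scale of its standard deviation is well understood when the underlying convex body $K\subset\RR^d$ is smooth and positively curved. In this case Reitzner \cite{Reitzner03,Reitzner05} found the order of the variance, Vu \cite{Vu} proved sub-Gaussian estimates with an error term, which bound all standardized moments of the volume, and Grote and Th\"ale \cite{GT} estimated the cumulants when $K$ is a ball. In the plane no regularity is needed for the order of the variance or for the central limit theorem, see Pardon \cite{Pardon}, B\'ar\'any and Steiger \cite{BS} and, for uniform rates, Th\"ale \cite{Thaele}. Arbitrary convex bodies in higher dimensions have been treated from several directions. B\'ar\'any and Larman \cite{BL} showed that the expected missed volume has the order of the volume of the so-called wet part. Uncentred moments of the missed volume are studied by Brunel \cite{Brunel} and Pafis \cite{Pafis}. B\'ar\'any and Reitzner \cite{BR} bounded the variance from below in terms of the wet part, proved a matching upper bound for polytopes and conjectured it in general. The general concentration inequality in \cite{Vu} involves the largest volume which a point of $K$ can see within the wet part, and this can be much larger than the typical one. Finally, Gusakova, Sambale and Th\"ale \cite{GST} used moment inequalities on the Poisson space to obtain a Gaussian upper tail for the volume in every convex body, on a scale which does not shrink as the intensity grows.

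In this paper we determine how much concentration holds in every convex body on the scale of the standard deviation. The answer is given by the Sobolev exponent
\[
p_*:=\frac{2d}{d-2}.
\]
Let $d\geq3$ and let $F$ be the volume or a face number of the convex hull of $n$ uniform random points in $K$, or of a Poisson number of such points with mean $n$, where $n$ exceeds a constant depending on $d$. We prove that
\[
\|F-\EE[F]\|_{p_*}\leq C_d\sqrt{\VV(F)},
\]
where $C_d$ depends on the dimension only (Theorem \ref{thm:critical}). For the volume and the number of vertices in a circular cone, every standardized absolute moment of order larger than $p_*$ tends to infinity with $n$ (Theorem \ref{thm:cone}). In particular, the probability that the volume exceeds its mean by $\tau$ standard deviations is at most a constant times $\tau^{-p_*}$, and no faster rate of decay holds for all $K$ and $n$. For these two functionals we also find, in every convex body and for every $p\geq2$, the order of the $p$-th absolute central moment (Theorem \ref{thm:moments}). The case $p=2$ of our upper bound contains the variance estimate conjectured in \cite{BR}, but our subject is the range beyond it.

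The effect of one additional sample point $x$ is governed by the number of essentially different small caps containing $x$. The problem is therefore to bound the overlap of these caps in $L^p$, which is done in Section \ref{sec:caps}. In Section \ref{sec:Lp} we compare the difference operator of $F$ with this overlap from above and from below. The moment and concentration inequalities are derived in Section \ref{sec:moments}, and Section \ref{sec:cone} deals with the cone.

Several of our ingredients have a history. The proof of Theorem \ref{thm:sobolev} follows the pattern of the Tomas--Stein restriction argument \cite{Tomas}, in which an $L^2$-bound is combined with a pointwise bound for a kernel. The $L^2$-bound is obtained by the contour argument of Fej\'er and Riesz for Hilbert's inequality, see \cite[Chapter IX]{HLP}. Integral operators on convex sets whose kernels depend on $x+y$ are studied, in connection with the Macbeath function, in \cite{BP}. The pointwise bound uses a reciprocity between caps of a body and Macbeath regions of a polar body, a phenomenon which is exploited in \cite{AAFM}. Visibility regions were used to bound differences of random polytopes in \cite{BR,Vu}.

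\section{A Sobolev-type inequality for caps}\label{sec:caps}

Let $K\subset\RR^d$, $d\geq2$, be a convex body with support function $h$. We write $|A|$ for the volume of a set $A$ and $\|\cdot\|_{L^p}$ for the norm of $L^p(K)$ with respect to the Lebesgue measure. We put $p_*:=\infty$ if $d=2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which depend only on $d$ and on the exponent $p$ under consideration.

For a unit vector $\theta$ and $w\geq0$, the \textbf{cap} of width $w$ in direction $\theta$ is $C(\theta,w):=\{x\in K:h(\theta)-\langle x,\theta\rangle\leq w\}$. A homothety centred at a point of $C(\theta,0)$ shows that
\begin{equation}\label{eq:dilate}
|C(\theta,\lambda w)|\leq\lambda^d|C(\theta,w)|,\qquad\lambda\geq1.
\end{equation}
Let $v(x,y)$ be the smallest volume of a cap containing both $x,y\in K$, and put $v(x):=v(x,x)$. For $t>0$ the \textbf{wet part} and the \textbf{visibility region} of $x$ are
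\[
K(t):=\{x\in K:v(x)\leq t\}\qquad\text{and}\qquad S(x,t):=\{y\in K:v(x,y)\leq t\}.
\]
So $S(x,t)$ is the union of the caps of volume at most $t$ which contain $x$. Its volume $s_t(x):=|S(x,t)|$ satisfies
\begin{equation}\label{eq:trivial}
t\,\one_{K(t)}\leq s_t\leq|K(t)|\,\one_{K(t)},\qquad 0<t\leq|K|.
\end{equation}
The \textbf{Macbeath region} of $x\in K$ is $M(x):=K\cap(2x-K)$, and $u(x)=u_K(x)$ denotes its volume. We use the following facts from \cite{BL}, see also the survey \cite{Barany}. They are stated there for volumes below a small dimensional multiple of $|K|$, and the remaining range only changes the constants.

\begin{proposition}[B\'ar\'any--Larman]\label{prop:BL}
For $x\in K$, $t>0$ and $\lambda\geq1$ one has that
\begin{itemize}
\item[(i)] $u(x)\leq2v(x)$ and $v(x)\lesssim u(x)$,
\item[(ii)] $|K(\lambda t)|\lesssim\lambda^d|K(t)|$,
\item[(iii)] $|\{x\in K:u(x)\leq t\}|\lesssim t^{2/(d+1)}|K|^{(d-1)/(d+1)}$.
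\end{itemize}
\end{proposition}

Part (iii) is trivially true in dimension one as well. If a cap contains the midpoint of $x,y\in K$, then the cap of twice its width contains $x$ and $y$. Hence, by \eqref{eq:dilate} and part (i),
\begin{equation}\label{eq:mid}
v(x,y)\asymp u\Big(\frac{x+y}{2}\Big).
\end{equation}

Next, we parametrize caps by vectors $\xi\neq0$, putting $C(\xi):=\{x\in K:h(\xi)-\langle x,\xi\rangle\leq1\}$. Then $x\in C(\xi)$ if and only if $\xi$ belongs to the polar set $K_x:=(K-x)^\circ$. Recall that $|B||B^\circ|\asymp1$ for origin-symmetric convex bodies $B$ and that $|L-L|\asymp|L|$ for all convex bodies $L$; both facts follow from John's theorem. If $z$ is an interior point of $K$, the polar of $M(z)-z$ is $\conv(K_z\cup-K_z)$, which lies between $K_z$ and $K_z-K_z$. Thus,
\begin{equation}\label{eq:polar}
|K_z|\asymp\frac1{u(z)}.
\end{equation}

\begin{proposition}[Hilbert-type inequality]\label{prop:hilbert}
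For every non-negative $f\in L^2(K)$,
\[
\int_K\int_K\frac{f(x)f(y)}{v(x,y)}\,\dint x\,\dint y\lesssim\|f\|_{L^2}^2.
\]
\end{proposition}
\begin{proof}
Suppose first that $f$ is real-valued, smooth and compactly supported in the interior of $K$. For a unit vector $\theta$ consider the entire function
\[
\Lambda_\theta(\zeta):=\int_Kf(x)\,e^{-\zeta(h(\theta)-\langle x,\theta\rangle)}\,\dint x .
\]
If $\operatorname{Re}\zeta\geq0$, the exponential has modulus at most one on $K$. Repeated integration by parts in direction $\theta$ therefore shows that $\Lambda_\theta$ decays faster than any power of $|\zeta|$ in this half-plane. By Cauchy's theorem we may turn the positive real axis into the positive imaginary axis:
\[
\int_0^\infty\Lambda_\theta(r)^2r^{d-1}\,\dint r={\rm i}^d\int_0^\infty\Lambda_\theta({\rm i}r)^2r^{d-1}\,\dint r\leq\int_0^\infty|\hat f(r\theta)|^2r^{d-1}\,\dint r,
\]
where $\hat f(\xi):=\int f(x)e^{{\rm i}\langle x,\xi\rangle}\dint x$. Integration over $\theta$ and Plancherel's theorem give
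\begin{equation}\label{eq:laplace}
\int_{\RR^d}\Big(\int_Kf(x)\,e^{\langle x,\xi\rangle-h(\xi)}\,\dint x\Big)^2\dint\xi\leq(2\pi)^d\|f\|_{L^2}^2 .
\end{equation}
By approximation and Fatou's lemma this holds for all real-valued $f\in L^2(K)$. For $f\geq0$ we expand the square and integrate over $\xi$ first. With $z=(x+y)/2$ the function $h(\xi)-\langle z,\xi\rangle$ is the gauge of $K_z$, and so
\[
\int_{\RR^d}e^{\langle x+y,\xi\rangle-2h(\xi)}\,\dint\xi=2^{-d}d!\,|K_z|\asymp\frac1{v(x,y)}
\]
for interior points $x,y$, by \eqref{eq:mid} and \eqref{eq:polar}.
\end{proof}

Inequality \eqref{eq:laplace} involves caps of all sizes at once. The gain in integrability comes from keeping only the caps of one size. We put
\[
\Xi:=\{\xi\neq0:1\leq|C(\xi)|\leq4^d\}\qquad\text{and}\qquad k(x,y):=|\{\xi\in\Xi:x,y\in C(\xi)\}| .
\]

\begin{lemma}[Lower bound for the kernel]\label{lem:klower}
If $|K|\geq1$ and $v(x,y)\leq1$, then $k(x,y)\gtrsim1$.
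\end{lemma}
\begin{proof}
There is a cap $C_0=C(\xi_0)$ of volume one which contains $x$ and $y$. Choose $a\in K$ with $\langle a,\xi_0\rangle=h(\xi_0)$ and put $\sigma(z):=\langle a-z,\xi_0\rangle\geq0$ for $z\in K$. Let $\zeta\in\frac12(C_0-C_0)^\circ$. Since $a$ and $a+(z-a)/\max\{1,\sigma(z)\}$ belong to $C_0$, we have that
\[
|\langle a-z,\zeta\rangle|\leq\tfrac12\max\{1,\sigma(z)\},\qquad z\in K.
\]
In particular, $0\leq h(\xi_0+\zeta)-\langle a,\xi_0+\zeta\rangle\leq\frac12$. It follows that $h(\xi_0+\zeta)-\langle z,\xi_0+\zeta\rangle$ is at most $2$ if $\sigma(z)\leq1$, and larger than $2$ if $\sigma(z)>4$. For $\xi=(\xi_0+\zeta)/2$ this means that $C_0\subset C(\xi)\subset C(\xi_0/4)$. Hence $x,y\in C(\xi)$, and $\xi\in\Xi$ by \eqref{eq:dilate}. These vectors $\xi$ fill a set of volume $4^{-d}|(C_0-C_0)^\circ|\asymp1$.
\end{proof}

The next lemma is the source of the exponent $p_*$. Its proof applies Proposition \ref{prop:BL} (iii) in dimension $d-1$ rather than $d$.

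\begin{lemma}[Upper bound for the kernel]\label{lem:kupper}
Let $p\in[2,p_*]$ be finite. Then $k(x,y)\lesssim v(x,y)^{-2/p}$ for all interior points $x,y$ of $K$.
\end{lemma}
\begin{proof}
Put $\alpha:=1-2/p$, so that $0\leq\alpha\leq2/d$ and $\alpha<1$. We first show that every convex body $L\subset\RR^d$ containing the origin satisfies
\begin{equation}\label{eq:half}
|\{\xi\in L:u_{2L}(\xi)\leq t\}|\lesssim t^\alpha|L|^{1-\alpha},\qquad t>0.
\end{equation}
This statement is invariant under invertible linear maps. By John's theorem we may thus assume that $|L|=1$ and that $L$ has diameter at most $R$, where $R$ depends only on $d$. Let $B_r$ be the section of $2L$ with the hyperplane $\{\xi_d=r\}$. If $\xi\in L$ and $\xi_d=r$, the Macbeath region of $2L$ at $\xi$ contains the points $0$ and $2\xi$ as well as the $(d-1)$-dimensional Macbeath region of $B_r$ at $\xi$. It contains the double cone spanned by them, whence
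\[
u_{2L}(\xi)\geq\frac{2|r|}{d}\,u_{B_r}(\xi).
\]
The sections $B_r$ have bounded $(d-1)$-volume. By Fubini's theorem and Proposition \ref{prop:BL} (iii) applied to $B_r$, the left hand side of \eqref{eq:half} is at most a constant times
\[
\int_{-R}^R\min\Big\{1,\Big(\frac t{|r|}\Big)^{2/d}\Big\}\,\dint r\leq\int_{-R}^R\Big(\frac t{|r|}\Big)^{\alpha}\dint r\lesssim t^\alpha .
\]
This proves \eqref{eq:half}.

Now let $z=(x+y)/2$ and $L=K_z$. Since caps are convex, $k(x,y)\leq|\Xi\cap L|$. Fix $\xi\in\Xi\cap L$ and consider the origin-symmetric convex body $Q:=\{\zeta:\xi\pm\zeta\in2L\}$, which has volume $u_{2L}(\xi)$. For $q\in C(\xi)$ we have that $\langle q-z,\xi\rangle\geq-1$, and therefore
\[
\pm\langle q-z,\zeta\rangle\leq2-\langle q-z,\xi\rangle\leq3,\qquad\zeta\in Q.
\]
So $C(\xi)-z\subset3Q^\circ$, which gives $1\leq|C(\xi)|\lesssim1/u_{2L}(\xi)$. Thus $u_{2L}\lesssim1$ on $\Xi\cap L$, and \eqref{eq:half} yields $k(x,y)\lesssim|K_z|^{2/p}$. It remains to use \eqref{eq:mid} and \eqref{eq:polar}.
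\end{proof}

\begin{theorem}[Sobolev-type inequality for caps]\label{thm:sobolev}
Let $p\in[2,p_*]$ be finite and $0<t\leq|K|$. For every $f\in L^2(K)$,
\[
\Big(\int_K\Big|\int_{S(x,t)}f(y)\,\dint y\Big|^p\dint x\Big)^{1/p}\lesssim t^{\frac12+\frac1p}\,\|f\|_{L^2}.
\]
In particular, $\|s_t\|_{L^p}\lesssim t^{\frac12+\frac1p}|K(t)|^{1/2}$.
\end{theorem}
\begin{proof}
After a dilation we may assume that $t=1$, and it is enough to consider $f\geq0$. Let $p'=p/(p-1)$. For a non-negative $g\in L^{p'}(K)$ define $Tg(\xi):=\int_{C(\xi)}g(x)\,\dint x$, $\xi\in\Xi$. By Lemma \ref{lem:kupper} and H\"older's inequality,
\begin{align*}
\|Tg\|_{L^2(\Xi)}^2&=\int_K\int_Kg(x)g(y)k(x,y)\,\dint x\,\dint y\\
&\lesssim\Big(\int_K\int_K\frac{(g(x)g(y))^{p'/2}}{v(x,y)}\,\dint x\,\dint y\Big)^{2/p}\Big(\int_K\int_K(g(x)g(y))^{p'}\,\dint x\,\dint y\Big)^{1-2/p}.
\end{align*}
Proposition \ref{prop:hilbert} applied to $g^{p'/2}$ now shows that $\|Tg\|_{L^2(\Xi)}\lesssim\|g\|_{L^{p'}}$. The case $p=2$ of this estimate gives $\|Tf\|_{L^2(\Xi)}\lesssim\|f\|_{L^2}$. Together with Lemma \ref{lem:klower} and the Cauchy--Schwarz inequality we obtain
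\[
\int_Kg(x)\int_{S(x,1)}f(y)\,\dint y\,\dint x\lesssim\int_K\int_Kg(x)f(y)k(x,y)\,\dint x\,\dint y=\int_\Xi Tg\;Tf\,\dint\xi\lesssim\|g\|_{L^{p'}}\|f\|_{L^2}.
\]
The first claim follows by duality, and the second by taking $f=\one_{K(t)}$.
\end{proof}

We also need to compare visibility regions of different levels. For $b>0$ put
\[
g_b(x):=\int_Ke^{-b\,v(x,y)}\,\dint y,\qquad x\in K.
\]

\begin{lemma}[Change of level]\label{lem:level}
If $|K|\geq1$, then $\|g_b\|_{L^r}\leq C\|s_1\|_{L^r}$ for every $r\geq1$, where $C$ depends only on $d$ and $b$.
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{eq:level}
s_t(x)\lesssim t^d\big(s_1(x)+\one_{K(t)}(x)\big),\qquad t\geq1 .
\end{equation}
We may assume that $x\in K(t)$. Let $y\in S(x,t)$, choose a cap of positive width and of volume at most $t$ containing $x$ and $y$, and let $B$ be the cap of twice its width. Then $|B|\leq2^dt$, and $M(z)=B\cap(2z-B)$ for all $z$ in the segment $[x,y]$. Let $c\in(0,1)$ be a small constant depending on $d$.

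Suppose that $u(x)\leq c$, and put $\lambda=c/t$ and $y'=x+\lambda(y-x)$. The length of a segment in $B$ times the $(d-1)$-volume of the projection of $B$ along this segment is at most $d|B|$. Hence a translation of $2x-B$ by $\lambda(y-x)$ covers an additional volume of at most $\lambda d|B|$, and
\[
u\Big(\frac{x+y'}2\Big)\leq u(x)+\lambda d|B|\leq(1+d2^d)c .
\]
If $c$ is small enough, \eqref{eq:mid} gives $y'\in S(x,1)$. Thus $\lambda^ds_t(x)\leq s_1(x)$.

Suppose that $u(x)>c$, and let $\varrho$ be the norm of $y-x$ with respect to the unit ball $M(x)-x$. There is a linear functional which is bounded by one in absolute value on $M(x)-x$ and takes the value $\varrho$ at $y-x$. In the corresponding direction, the width of $B$ is at least $\varrho/2$ times that of $M(x)\subset B$. The volume of a convex body lies between $1/d$ and $1$ times the product of its width and its largest orthogonal section. So $|B|\geq\varrho u(x)/(2d)$, that is, $\varrho\lesssim t/u(x)$. Consequently $s_t(x)\lesssim t^du(x)^{1-d}\lesssim t^d$, and \eqref{eq:level} is proved.

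Finally, $g_b\leq\sum_{j\geq1}e^{-b(j-1)}s_j$, while $\|\one_{K(j)}\|_{L^r}\lesssim j^d\|s_1\|_{L^r}$ by Proposition \ref{prop:BL} (ii) and \eqref{eq:trivial}. The result follows from \eqref{eq:level}.
\end{proof}

\section{$L^p$-estimates for random polytopes}\label{sec:Lp}

From now on $n\geq n_0$ is an integer, where $n_0$ is a sufficiently large constant depending only on $d$. We dilate $K$ so that $|K|=n$ and write
\[
N:=|K(1)|\qquad\text{and}\qquad s:=s_1 .
\]
For the homothetic body $\widetilde K$ of volume one, $N=n|\widetilde K(1/n)|$. By Proposition \ref{prop:BL}, \eqref{eq:trivial} and Theorem \ref{thm:sobolev},
\begin{equation}\label{eq:summary}
1\leq N\lesssim n^{\frac{d-1}{d+1}},\qquad\one_{K(1)}\leq s\leq N\one_{K(1)},\qquad\|s\|_{L^p}\lesssim\sqrt N\quad\text{for finite }p\in[2,p_*].
\end{equation}
We consider two models for the sample $\eta$, which we regard as a counting measure.
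\begin{itemize}
\item[(Poi)] $\eta$ is a Poisson process whose intensity measure is the Lebesgue measure on $K$. We put $\eta^-:=\eta$.
\item[(Bin)] $\eta$ consists of $n$ independent uniform points of $K$, and $\eta^-$ of the first $n-1$ of them.
\end{itemize}
Throughout, $F=f(\eta)$ is the volume of the \textbf{random polytope} $\conv(\eta)$ or the number of its $i$-dimensional faces for some $i\in\{0,\ldots,d-1\}$. We write $\VV(F)$ for its variance and $\|\cdot\|_p$ for the $L^p$-norm of a random variable. The \textbf{difference operator} and its mean are
\[
D_xF:=f(\eta^-+\delta_x)-f(\eta^-)\qquad\text{and}\qquad\varphi(x):=\EE[D_xF],\qquad x\in K.
\]
We put $\bar\varphi:=0$ in model (Poi) and $\bar\varphi:=n^{-1}\int_K\varphi(x)\,\dint x$ in model (Bin). The following estimates are of a standard type and involve no geometry.

\begin{proposition}[Rosenthal-type estimates]\label{prop:rosenthal}
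For $p\geq2$,
\begin{align}
\EE|F-\EE[F]|^p&\lesssim\Big(\int_K\|D_xF\|_p^2\,\dint x\Big)^{p/2}+\int_K\|D_xF\|_p^p\,\dint x,\label{eq:upper}\\
\|\varphi-\bar\varphi\|_{L^p}&\leq2\|F-\EE[F]\|_p.\label{eq:lower}
\end{align}
\end{proposition}
\begin{proof}
Write $\eta=Y_1+\dots+Y_m$ with independent and identically distributed point processes $Y_j$. For a finite counting measure $\chi$ put $\psi(\chi):=\|f(\eta-Y_m+\chi)-f(\eta-Y_m)\|_p$. Let $\mathcal F_j$ be generated by $Y_1,\ldots,Y_j$ and let $A_j:=\EE[F-f(\eta-Y_j)\,|\,\mathcal F_j]$. As $\eta-Y_j$ does not involve $Y_j$, the Doob martingale of $F$ has the increments $\Delta_j=A_j-\EE[A_j|\mathcal F_{j-1}]$. Jensen's and Minkowski's inequalities give
\[
\EE|\Delta_j|^p\leq2^p\,\EE[\psi(Y_1)^p]\qquad\text{and}\qquad\big\|\EE[\Delta_j^2|\mathcal F_{j-1}]\big\|_{p/2}\leq\big\|\EE[A_j^2|\mathcal F_{j-1}]\big\|_{p/2}\leq\EE[\psi(Y_1)^2].
\]
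By \cite[Theorem 21.1]{Burkholder}, $\EE|\sum_j\Delta_j|^p\lesssim\EE(\sum_j\EE[\Delta_j^2|\mathcal F_{j-1}])^{p/2}+\sum_j\EE|\Delta_j|^p$. Thus,
\[
\EE|F-\EE[F]|^p\lesssim\big(m\,\EE[\psi(Y_1)^2]\big)^{p/2}+m\,\EE[\psi(Y_1)^p].
\]
In model (Bin) this is \eqref{eq:upper} if we take $m=n$. In model (Poi) we let each $Y_j$ have intensity $1/m$ and send $m\to\infty$. Here $\psi(0)=0$, and $\psi(\delta_x)^p\leq e^{n/m}\|D_xF\|_p^p$ because $\PP(Y_m=0)=e^{-n/m}$. Configurations with two or more points contribute $O(m^{-2})$ to both expectations, since $f$ grows at most polynomially in the number of points. This proves \eqref{eq:upper}.

For \eqref{eq:lower} consider the linear map which sends a functional $G=g(\eta)$ to the function $x\mapsto\EE[g(\eta^-+\delta_x)]-\EE[G]$. It has norm at most $2$ from $L^\infty$ to $L^\infty(K)$. It has norm at most $1$ from $L^2$ to $L^2(K)$, because the squared norm of the image is the first term in the Fock space expansion \cite[Chapter 18]{LP} or in the Hoeffding decomposition of $\VV(G)$, respectively. Since $F-\EE[F]$ is mapped to $\varphi-\bar\varphi$, the Riesz--Thorin theorem completes the proof.
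\end{proof}

Put $\Pi:=\conv(\eta^-)$. By John's theorem, $M(z)$ contains a parallelepiped centred at $z$ whose volume is at least a constant times $u(z)$. If each of its $2^d$ orthants contains a point of $\eta^-$, then $z\in\Pi$. Hence there is a constant $c>0$ depending only on $d$ with
\begin{equation}\label{eq:miss}
\PP(z\notin\Pi)\lesssim e^{-c\,v(z)}\qquad\text{and}\qquad\PP\Big(\frac{x+y}2\notin\Pi\Big)\lesssim e^{-c\,v(x,y)},\qquad x,y,z\in K.
\end{equation}

\begin{proposition}[Upper bound for the difference operator]\label{prop:Dupper}
For $p\geq2$ there is a constant $b>0$ depending only on $d$ and $p$ such that $\|D_xF\|_p\lesssim g_b(x)$ for all $x\in K$.
\end{proposition}
\begin{proof}
If $y\in\conv(\Pi\cup\{x\})\setminus\Pi$, then the segment $[x,y]$ misses $\Pi$. For the volume we thus have that $0\leq D_xF\leq\int_K\one\{(x+y)/2\notin\Pi\}\,\dint y$, and the claim follows from Minkowski's inequality and \eqref{eq:miss}.

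Let $F$ be a face number. If $\eta^-$ has at most $d$ points, then $|D_xF|\leq2^{d+1}$. This event has probability $\lesssim e^{-n/2}$, which is admissible because $g_b\geq ne^{-bn}$. Otherwise $\Pi$ and $\conv(\Pi\cup\{x\})$ are almost surely simplicial $d$-polytopes. Every face that is lost by adding $x$ lies in a facet of $\Pi$ visible from $x$. Every new face is the convex hull of $x$ and a possibly empty face of such a facet. So $|D_xF|\leq2^dR$, where $R$ is the number of these facets.

The hyperplane of a visible facet cuts off a cap which contains $x$ and whose interior misses $\Pi$. If this cap has volume less than one, we increase its width until the volume equals one. Call the resulting cap $C$, and let $C'$ be its image under the homothety with ratio $1/2$ about its centroid. Then $|C'|\geq2^{-d}$, and every $y\in C'$ has the following two properties.

First, $v(x,y)\leq1$ or $(x+y)/2\notin\Pi$, according to whether or not the cap was enlarged. Second, the vertices of the facet lie in $M^*(y):=y+(2d+1)(M(y)-y)$. To see this, take the centroid as the origin, so that $-C\subset dC$. For $q\in C$ both points $y\pm(q-y)/(2d+1)$ then belong to $C$, which shows that $C\subset M^*(y)$.

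Integrating over $y\in C'$ and summing over the visible facets we obtain
\[
R\leq2^d\int_K\eta^-(M^*(y))^d\;\one\Big\{v(x,y)\leq1\ \text{ or }\ \frac{x+y}2\notin\Pi\Big\}\,\dint y .
\]
The random variable $\eta^-(M^*(y))$ is Poisson or binomial with mean $\lesssim u(y)\leq2v(x,y)$. By the inequalities of Minkowski and Cauchy--Schwarz and by \eqref{eq:miss},
\[
\|R\|_p\lesssim\int_K(1+v(x,y))^d\,e^{-c\,v(x,y)/(2p)}\,\dint y\lesssim g_b(x)
\]
for any $b\leq c/(4p)$.
\end{proof}

\begin{proposition}[Lower bound for the difference operator]\label{prop:Dlower}
Let $x\in K$. If $F$ is the volume, then $\varphi(x)\gtrsim s(x)$. If $F$ is the number of vertices, then $\PP(x\notin\Pi)-\varphi(x)\gtrsim s(x)$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:klower} and the substitution $\xi=2\theta/w$,
\begin{equation}\label{eq:sE}
s(x)\lesssim\int_Kk(x,y)\,\dint y\leq4^d\,|\{\xi\in\Xi:x\in C(\xi)\}|=8^d\iint_Ew^{-d-1}\,\dint w\,\dint\theta,
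\end{equation}
where $E$ is the set of pairs $(\theta,w)$ with $x\in C(\theta,w/2)$ and $1\leq|C(\theta,w/2)|\leq4^d$.

Fix $(\theta,w)\in E$ and let $H=H(\theta,w)$ be the hyperplane bounding $C(\theta,w)$. Then $x$ has distance at least $w/2$ from $H$, and $1\leq|C(\theta,w)|\leq8^d$. Moreover, $C(\theta,2w)\neq K$ if $n_0>16^d$. By Brunn's concavity theorem, every section of $C(\theta,w)$ parallel to $H$ therefore has $(d-1)$-volume at most $2^{d-1}A$, where $A$ is the $(d-1)$-volume of $K\cap H$. It follows that $A\gtrsim1/w$.

The volume added by $x$ is almost surely the sum of the volumes of the simplices $\conv(x,x_1,\ldots,x_d)$, taken over all $d$-element subsets of $\eta^-$ whose hyperplane has no sample point on the side of $x$. A cap of volume at most $8^d$ contains none of the other sample points with probability $\gtrsim1$. We apply the Mecke formula \cite[Chapter 4]{LP} in model (Poi) and exchangeability in model (Bin), followed by the affine Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SW}. This gives
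\[
\varphi(x)\gtrsim\iint_Ew\int_{(K\cap H)^d}\Delta(x_1,\ldots,x_d)^2\,\dint x_1\ldots\dint x_d\;\dint w\,\dint\theta,
\]
where $\Delta(x_1,\ldots,x_d)$ is the $(d-1)$-volume of $\conv(x_1,\ldots,x_d)$. By John's theorem and affine invariance the inner integral is $\gtrsim A^{d+2}\gtrsim w^{-d-2}$. In view of \eqref{eq:sE} this proves the first claim. The same argument applies to a sample of $n-2$ points.

If $F$ is the number of vertices, $\PP(x\notin\Pi)-\varphi(x)$ is the expected number of vertices lost by adding $x$. These are the points $y\in\eta^-$ which lie in $\conv(\eta^--\delta_y+\delta_x)\setminus\conv(\eta^--\delta_y)$. In model (Poi) their expected number equals the expected volume added by $x$, by the Mecke formula. In model (Bin) it equals $(n-1)/n$ times the expected volume added by $x$ to the convex hull of $n-2$ points. So the second claim follows from the first.
\end{proof}

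\section{Moment and concentration inequalities for random polytopes}\label{sec:moments}

We keep the setting of the previous section: $K\subset\RR^d$ is an arbitrary convex body of volume $n\geq n_0$, the model is (Poi) or (Bin), and $F$ is the volume or a face number. We use the lower bound of B\'ar\'any and Reitzner \cite{BR}, which in this normalization states that
\begin{equation}\label{eq:BR}
\VV(F)\gtrsim N
\end{equation}
for all these functionals in both models. For the volume it will be recovered in the next proof.

\begin{theorem}[Order of the moments]\label{thm:moments}
Let $d\geq2$ and $p\geq2$. Then
\[
\EE|F-\EE[F]|^p\lesssim N^{p/2}+\int_Ks(x)^p\,\dint x .
\]
If $F$ is the volume or the number of vertices, the two sides are of the same order.
\end{theorem}
\begin{proof}
By \eqref{eq:upper}, Proposition \ref{prop:Dupper} and Lemma \ref{lem:level} the left hand side is $\lesssim\|s\|_{L^2}^p+\|s\|_{L^p}^p$, and $\|s\|_{L^2}\lesssim\sqrt N$ by \eqref{eq:summary}. This is the upper bound.

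For the lower bound we first estimate $\bar\varphi$. Proposition \ref{prop:Dupper} with exponent $2$, Lemma \ref{lem:level} and \eqref{eq:summary} give $n|\bar\varphi|\lesssim\|s\|_{L^1}\leq\sqrt N\|s\|_{L^2}\lesssim N$. Since $N^{1/p}\leq\|s\|_{L^p}$ and $N\leq n$, it follows that
\begin{equation}\label{eq:phibar}
\|\bar\varphi\|_{L^p}\leq C\,N^{1/p}(N/n)^{1-1/p}\leq C\,\|s\|_{L^p}\sqrt{N/n},
\end{equation}
where $C$ depends only on $d$. By \eqref{eq:summary} the ratio $N/n$ is as small as we wish if $n_0$ is large.

If $F$ is the volume, then \eqref{eq:lower}, Proposition \ref{prop:Dlower} and \eqref{eq:phibar} yield $\|F-\EE[F]\|_p\gtrsim\|s\|_{L^p}$. The case $p=2$ is \eqref{eq:BR}, and hence $\|F-\EE[F]\|_p\gtrsim\sqrt N$ as well. If $F$ is the number of vertices, the same three results yield
\[
\|s\|_{L^p}\lesssim\|F-\EE[F]\|_p+\Big(\int_K\PP(x\notin\Pi)^p\,\dint x\Big)^{1/p}.
\]
By \eqref{eq:miss} and Proposition \ref{prop:BL} (ii) the last term is $\lesssim N^{1/p}\leq\sqrt N$, and $\sqrt N\lesssim\|F-\EE[F]\|_p$ by \eqref{eq:BR}. This completes the proof.
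\end{proof}

We can now state our main result. Let $\widehat F:=(F-\EE[F])/\sqrt{\VV(F)}$, a quantity which is not affected by the dilation of $K$.

\begin{theorem}[Moment bounds up to the critical exponent]\label{thm:critical}
For $d\geq2$ one has that $\VV(F)\asymp N$ and
\[
\EE|\widehat F|^p\lesssim1\qquad\text{for every finite }p\in\Big[2,\frac{2d}{d-2}\Big].
\]
If $d\geq3$ and $p>p_*$, then $\EE|\widehat F|^p\lesssim N^{(p-p_*)/2}$.
\end{theorem}
\begin{proof}
For finite $p\in[2,p_*]$, Theorem \ref{thm:moments} and \eqref{eq:summary} show that $\EE|F-\EE[F]|^p\lesssim N^{p/2}$. Together with \eqref{eq:BR} this gives the first two claims. For $p>p_*$ we use $s\leq N$ to obtain
\[
\int_Ks(x)^p\,\dint x\leq N^{p-p_*}\|s\|_{L^{p_*}}^{p_*}\lesssim N^{p-p_*/2}.
\]
Since $N\geq1$, this also bounds $N^{p/2}$, and the last claim follows from Theorem \ref{thm:moments}.
\end{proof}

\begin{corollary}[Concentration bounds]\label{cor:tails}
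If $d\geq3$, then
\[
\PP(|\widehat F|\geq\tau)\lesssim\tau^{-2d/(d-2)},\qquad\tau>0.
\]
If $d\geq2$ and $F$ is the volume, then $\PP(\widehat F\leq-\tau)\lesssim\tau^{-p}$ for every $p\geq2$ and $\tau>0$.
\end{corollary}
\begin{proof}
The first bound follows from Theorem \ref{thm:critical} and Markov's inequality. For the second we use the one-sided moment inequality
\[
\|\max\{\EE[F]-F,0\}\|_p^2\leq2\kappa p\,\|V^-\|_{p/2},\qquad\kappa<1.271 .
\]
In model (Poi) this is \cite[Theorem 4.1]{GST}, where $V^-=\int_K(D_xF)^2\,\dint x$ because the volume is increasing. In model (Bin) it is \cite[Theorem 2]{BBLM}, where $V^-$ is the sum over the sample points of the conditionally expected squared increase of $F$ when that point is resampled. By monotonicity each summand is bounded by a random variable with the distribution of $n^{-1}\int_K(D_xF)^2\,\dint x$. In both cases
\[
\|V^-\|_{p/2}\leq\int_K\|D_xF\|_p^2\,\dint x\lesssim\|s\|_{L^2}^2\lesssim N
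\]
by Proposition \ref{prop:Dupper}, Lemma \ref{lem:level} and \eqref{eq:summary}. Markov's inequality and \eqref{eq:BR} finish the proof.
\end{proof}

\section{Application to circular cones}\label{sec:cone}

We finally show that the exponent $p_*$, the rate of growth beyond it and the first tail bound in Corollary \ref{cor:tails} cannot be improved. All three are attained by the \textbf{circular cone}
\[
K_0:=\{(y,r)\in\RR^{d-1}\times\RR:\|y\|\leq r\leq1\},
\]
where $\|\cdot\|$ is the Euclidean norm. The reason is that a single sample point close to the apex sees a fixed proportion of the whole wet part.

\begin{theorem}[Sharpness]\label{thm:cone}
Let $d\geq3$, let $K$ be the dilate of $K_0$ with volume $n\geq n_0$, and let $F$ be the volume or the number of vertices in model (Poi) or (Bin). Then $N\asymp n^{(d-2)/d}$ and
\[
\EE|\widehat F|^p\asymp N^{(p-p_*)/2}\qquad\text{for every }p\geq p_* .
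\]
In particular, $\EE|\widehat F|^p\to\infty$ as $n\to\infty$ whenever $p>p_*$. If $F$ is the volume, there are numbers $\tau_n\asymp\sqrt N$ such that $\PP(\widehat F\geq\tau_n)\gtrsim\tau_n^{-p_*}$.
\end{theorem}
\begin{proof}
We work in $K_0$ at the level $t:=|K_0|/n$. With $s_t$ referring to $K_0$,
\[
N=\frac{|K_0(t)|}{t}\qquad\text{and}\qquad\int_Ks(x)^p\,\dint x=t^{-p-1}\int_{K_0}s_t(x)^p\,\dint x .
\]
Let $B_r$ be the section of $K_0$ at height $r\in(0,1)$. The Macbeath region of $K_0$ at $x=(y,r)$ contains the Macbeath region of $B_r$ at $x$ and the points $(1\pm\lambda)x$ with $\lambda r=\min\{r,1-r\}$. Hence $u_{K_0}(x)\geq\frac2d\min\{r,1-r\}\,u_{B_r}(x)$. Proposition \ref{prop:BL} (i), and (iii) in dimension $d-1$, give
\[
|K_0(t)|\lesssim\int_0^1\Big(\frac t{\min\{r,1-r\}}\Big)^{2/d}\dint r\lesssim t^{2/d},
\]
where we used that $d\geq3$.

For a unit vector $e\in\RR^{d-1}$ and $\delta\in(0,1)$ consider the cap $C_e:=\{(y,r)\in K_0:r-\langle y,e\rangle\leq\delta\}$. Each of its horizontal sections is a cap of width at most $\delta$ in a $(d-1)$-dimensional ball of radius at most one. So $|C_e|\lesssim\delta^{d/2}$, and we can choose $\delta\asymp t^{2/d}$ such that $|C_e|\leq t$ for all $e$. The union of these caps is $\{(y,r)\in K_0:r-\|y\|\leq\delta\}$, which has volume $\gtrsim\delta$. It follows that $N\asymp\delta/t\asymp n^{(d-2)/d}$, or equivalently $t\asymp N^{-p_*/2}$.

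The points of $K_0$ with $r\leq\delta/2$ lie in all the caps $C_e$. Thus $s_t\gtrsim\delta$ on a set of volume $\asymp\delta^d\asymp t^2$, and
\[
\int_Ks(x)^p\,\dint x\gtrsim(\delta/t)^p\,t\asymp N^{p-p_*/2}.
\]
The assertion about the moments now follows from Theorems \ref{thm:moments} and \ref{thm:critical}.

For the last assertion put $X:=|F-\EE[F]|/N$ and $q:=N^{-p_*/2}$. We have just shown that $\EE[X^p]\asymp q$ for each $p\geq p_*$. For $\varepsilon>0$ the Cauchy--Schwarz inequality gives
\[
\EE[X^{p_*+1}]\leq\varepsilon\,\EE[X^{p_*}]+\big(\EE[X^{2p_*+2}]\;\PP(X\geq\varepsilon)\big)^{1/2}.
\]
Choosing $\varepsilon$ small in terms of $d$, we conclude that $\PP(X\geq\varepsilon)\gtrsim q$. With $\tau_n:=\varepsilon N/\sqrt{\VV(F)}\asymp\sqrt N$ this reads $\PP(|\widehat F|\geq\tau_n)\gtrsim q\asymp\tau_n^{-p_*}$. By Corollary \ref{cor:tails} with $p=2p_*$ the lower deviations contribute at most a constant times $q^2$, which is negligible if $n_0$ is large enough.
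\end{proof}

\begin{remark}
In dimension three the standardized volume has a uniformly bounded sixth moment, and in dimension four a uniformly bounded fourth moment. For the circular cone its fourth moment diverges as soon as $d\geq5$, and its third absolute moment as soon as $d\geq7$. In particular, bounds for all standardized cumulants, such as those obtained for the ball in \cite{GT}, cannot hold for arbitrary convex bodies in any dimension $d\geq3$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AAFM} R. Arya, S. Arya, G.D. da Fonseca and D.M. Mount: Optimal bound on the combinatorial complexity of approximating polytopes. \emph{ACM Trans. Algorithms} \textbf{18} (2022).

\bibitem{BP} K. Bampouras and K.-M. Perfekt: Besov spaces and Schatten class Hankel operators for Hardy and Paley--Wiener spaces in higher dimensions and convex domains. Preprint (2024).

\bibitem{Barany} I. B\'ar\'any: Random points and lattice points in convex bodies. \emph{Bull. Amer. Math. Soc.} \textbf{45} (2008), 339--365.

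\bibitem{BL} I. B\'ar\'any and D.G. Larman: Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} \textbf{35} (1988), 274--291.

\bibitem{BR} I. B\'ar\'any and M. Reitzner: On the variance of random polytopes. \emph{Adv. Math.} \textbf{225} (2010), 1986--2001.

\bibitem{BS} I. B\'ar\'any and W. Steiger: On the variance of random polygons. \emph{Comput. Geom.} \textbf{46} (2013), 173--180.

\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart: Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} \textbf{33} (2005), 514--560.

\bibitem{Brunel} V.-E. Brunel: Uniform deviation and moment inequalities for random polytopes with general densities in arbitrary convex bodies. arXiv:1704.01620.

\bibitem{Burkholder} D.L. Burkholder: Distribution function inequalities for martingales. \emph{Ann. Probab.} \textbf{1} (1973), 19--42.

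\bibitem{GT} J. Grote and C. Th\"ale: Concentration and moderate deviations for Poisson polytopes and polyhedra. \emph{Bernoulli} \textbf{24} (2018), 2811--2841.

\bibitem{GST} A. Gusakova, H. Sambale and C. Th\"ale: Concentration on Poisson spaces via modified $\Phi$-Sobolev inequalities. \emph{Stochastic Process. Appl.} \textbf{140} (2021), 216--235; arXiv:2009.00316.

\bibitem{HLP} G.H. Hardy, J.E. Littlewood and G. P\'olya: \emph{Inequalities}. Second edition, Cambridge University Press (1952).

\bibitem{LP} G. Last and M. Penrose: \emph{Lectures on the Poisson Process}. Cambridge University Press (2018).

\bibitem{Pafis} M. Pafis: Random polytopes under wet-part doubling. arXiv:2612.01179.

\bibitem{Pardon} J. Pardon: Central limit theorems for random polygons in an arbitrary convex set. \emph{Ann. Probab.} \textbf{39} (2011), 881--903.

\bibitem{Reitzner03} M. Reitzner: Random polytopes and the Efron--Stein jackknife inequality. \emph{Ann. Probab.} \textbf{31} (2003), 2136--2166.

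\bibitem{Reitzner05} M. Reitzner: Central limit theorems for random polytopes. \emph{Probab. Theory Related Fields} \textbf{133} (2005), 483--507.

\bibitem{SW} R. Schneider and W. Weil: \emph{Stochastic and Integral Geometry}. Springer (2008).

\bibitem{Thaele} C. Th\"ale: Uniform Berry--Esseen bounds for random polygons. arXiv:2612.00369.

\bibitem{Tomas} P.A. Tomas: A restriction theorem for the Fourier transform. \emph{Bull. Amer. Math. Soc.} \textbf{81} (1975), 477--478.

\bibitem{Vu} V.H. Vu: Sharp concentration of random polytopes. \emph{Geom. Funct. Anal.} \textbf{15} (2005), 1284--1318.

\end{thebibliography}

\end{document}
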